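# BANDITS WITH A GOAL: ALL ARMS UNKNOWN

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

A gambler makes unit bets on any of $m$ arms and wishes to raise his fortune to $G$ before it falls to $g$. For two arms, one of them known, Berry and Fristedt (1980a) determined when optimal schemes exist. The only case in which they can fail to exist is $g=-\infty$, $G<\infty$.

We treat that case with every arm unknown. For two independent arms with arbitrary prior distributions we give an explicit necessary and sufficient condition for existence. For any number of independent arms the same condition is necessary. It is also sufficient, except possibly when some prior has an atom at $1/2$ approached from the left by an extremely thin tail. For arbitrary dependent arms we construct $\varepsilon$-optimal schemes and characterize the optimal strategies.

*Key words and phrases:* Many-armed bandits, gambling with a goal, existence of optimal strategies, conserving strategies, misspecified priors.

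**1. Introduction.** A gambler with integer fortune $k$ faces $m\ge2$ arms. A pull of arm $a$ adds one to his fortune with probability $\rho_a$ and subtracts one otherwise. The vector $\rho=(\rho_1,\dots,\rho_m)$ has distribution $R$ on $[0,1]^m$, and given $\rho$ all outcomes are independent. Play stops at either of two goals, $g<k<G$. The gambler *wins* if he reaches $G$ or, when $G=\infty$, if his fortune tends to $\infty$. Let $U(k;R)$ be the supremum of his probability of winning.

DEFINITION 1.1. A *strategy* selects an arm after each finite history. It is *$\varepsilon$-optimal* if it wins with probability at least $U(k;R)-\varepsilon$, and *optimal* if this holds with $\varepsilon=0$. A *scheme* selects an arm as a function of the current fortune and the current distribution of $\rho$. A class of distributions is *closed under sampling* if it contains every possible posterior of each of its members. A scheme is optimal, or $\varepsilon$-optimal, for such a class if it is so from every fortune and every member of the class.

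Berry and Fristedt (1980a, Theorems 3.1 and 3.2) settled the existence question for $m=2$ with $\rho_2$ a known number $\lambda\in(0,1)$. An optimal scheme exists unless $g=-\infty$, $G<\infty$ and $\lambda<1/2$. In that case existence fails exactly when the distribution of $\rho_1$ charges $[0,\lambda)$ and $[1/2,1]$ but not $(\lambda,1/2)$.

Our main result, Theorem 3.3, removes the assumption that an arm is known and allows any number of arms. Roughly, every arm that might be fair or better must also be a contender for best arm when all arms are unfavorable. Ties for this position behave in a way that has no counterpart when one of two arms is known.

EXAMPLE 1.1. Let $g=-\infty$ and $G<\infty$, and let the $\rho_a$ be independent with a common distribution. Theorem 3.3 gives the following.

- If the distribution is a beta distribution, or is uniform on $\{.3,.6\}$, an optimal strategy exists.
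- If it is uniform on $\{.1,.3,.6\}$, there is no optimal strategy from any fortune.
- If the mass at $.3$ in the last distribution is spread uniformly over $(.2,.3)$, an optimal strategy exists again. ∎

The closest work other than the paper just cited is its second part (Berry and Fristedt 1980b). There $\rho$ is $(\alpha,\beta)$ or $(\beta,\alpha)$ for known $\alpha,\beta$, and optimal strategies exist. The framework and the notion of a conserving strategy come from Dubins and Savage (1976). Berry, Heath, and Sudderth (1974) consider one unknown arm with variable stakes.

For decision processes with a counter, finitely many control states and known transition probabilities, Brázdil, Brožek, Etessami, and Kučera (2011) give an example of nonexistence, and Brožek (2011) gives a sufficient condition for existence. Here the posterior generally takes infinitely many values. Avoidance of ruin at a finite $g$ is studied by Riou, Honda, and Sugiyama (2022) for unknown arms without a prior, and by Guilmant, Luca, Mayr, Ouaknine, and Worrell (2026) for known arms. We know of no earlier existence criterion for two independent unknown arms.

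Section 2 collects inequalities for the problem in which all arms are unfavorable. Section 3 reduces the general problem to that one and states the main theorem. Section 4 bounds the number of pulls of an unfavorable arm. Sections 5 and 6 prove sufficiency and necessity.

**2. Preliminaries.** Except in Theorem 3.1, we take $g=-\infty$ and $G<\infty$. Let $d=G-k$ be the distance to the goal, and $d_n$ the distance after $n$ stages. Each arm has its own infinite sequence of outcomes, called its *tape*. We write $P_p$ and $E_p$ for probability and expectation given $\rho=p$. Randomized strategies are mixtures of ordinary ones and may be used for comparison.

In the first $n$ stages let arm $a$ have $n_a$ pulls, with $s_a$ successes and $f_a$ failures. Put
$$S_a=s_a-f_a,\qquad L_n(p)=\prod_a p_a^{s_a}(1-p_a)^{f_a}.$$
Arm $a$ is *unfavorable*, *fair* or *favorable* according as $\rho_a$ is less than, equal to or greater than $1/2$. The total numbers of pulls of the three kinds are $N_-$, $N_0$ and $N_+$. The constants $\kappa>0$ and $K<\infty$ may change from line to line. In almost sure statements they, and the constants implied by $O(\cdot)$, may depend on the sample path but not on $n$.

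Let $\Theta=[0,1/2)^m$, $p^*=\max_a p_a$, $\theta(x)=x/(1-x)$, $\theta_a=\theta(p_a)$ and $\theta_*=\theta(p^*)$. For a finite measure $\nu$ on $\Theta$, of mass $|\nu|$, define
$$V(d,\nu)=\sup_\tau\int P_p(\tau\text{ wins from distance }d)\,\nu(dp),\qquad V(0,\nu)=|\nu|.$$
For any function $W(d,\nu)$ put
$$Q_aW(d,\nu)=W(d-1,p_a\nu)+W(d+1,(1-p_a)\nu).$$
Then $V=\max_aQ_aV$ for $d\ge1$. An arm attaining this maximum is *conserving* at $(d,\nu)$. Write $\nu_n=L_n\nu$ and $\bar\nu_n=\nu_n/|\nu_n|$. A strategy is *conserving* if it pulls an arm conserving at $(d_n,\nu_n)$ whenever $\nu_n\neq0$. Thus the word always refers to $V$ and not to $U$.

For $0<p^*<1/2$,
$$p_a\theta_*^{d-1}+(1-p_a)\theta_*^{d+1}=\theta_*^d-\theta_*^d(1-\theta_*)(1-p_a/p^*).\tag{2.1}$$
So $\theta_*^{d_n}$ is a $P_p$-supermartingale, and
$$\int\theta_a^d\,d\nu\le V(d,\nu)\le\int\theta_*^d\,d\nu.\tag{2.2}$$
For $p\in\Theta$, almost surely $d_n\to\infty$ unless the gambler wins. By (2.2), the sum of $V(d_n,\nu_n)$ over the unfinished histories of length $n$ therefore tends to zero under any strategy. The shortfall of a strategy from $V(d,\nu)$ is thus the sum of $V-Q_aV$ over its histories, $a$ being the arm selected. Hence *a strategy attains $V(d,\nu)$ if and only if it is conserving.*

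Put $F(\nu)=|\nu|-V(1,\nu)$, and extend $V$ to $d<0$ by $V(d,\nu)=|\nu|-dF(\nu)$. Let
$$D(d,\nu)=V(d-1,\nu)-V(d,\nu),$$
so that $D=F$ for $d\le1$. Write $d^-=\max(-d,0)$.

LEMMA 2.1. *Let $d\ge1$, and let $w(p)$ be the winning probability of a strategy attaining $V(d,\nu)$. There is a function $\Delta$, with $(1-\theta_*)w\le\Delta\le1$, such that*
$$V(d+y,\nu')\ge\int(w-y\Delta)\,d\nu'\quad\text{for all }\nu'\text{ and all }y\ge-1.\tag{2.3}$$
*We have $D(d+1,\nu)\le\int\Delta\,d\nu\le D(d,\nu)$, with equality on the right if $d=1$. Also, $V(\cdot,\nu)$ is log-convex on $\{0,1,\dots\}$, and $V(d,\nu)\le\theta(b)V(d-1,\nu)$ if $\nu$ is carried by $[0,b]^m$.*

PROOF. Let $h$ range over the histories at which the strategy first comes within one unit of the goal. Let $u_h(p)\le\theta_*$ be the probability that its continuation after $h$ gains that unit. From distance $d+y$, follow the strategy up to $h$ and then run this continuation afresh $y+1$ times. This wins with probability
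$$w_y(p)=\sum_hP_p(h)\,u_h(p)^{y+1},$$
and $w_0=w$. Take $\Delta=w_{-1}-w_0$. Convexity of $w_y$ in $y$ gives (2.3), and the cases $y=\pm1$ give the bounds on $\int\Delta\,d\nu$. If $d=1$, then $w_{-1}=1$. The Cauchy–Schwarz inequality gives $V(d,\nu)^2\le V(d-1,\nu)V(d+1,\nu)$. The remaining claims follow from $w_0\le\theta_*w_{-1}$. ∎

The next lemma is useful when $p_a$ is concentrated near $1/2$.

LEMMA 2.2. *Let $0<\eta<1/2$ and $\zeta=\nu(p_a<1/2-\eta)$. For all integers $d$ and all $s\ge1$,*
$$0\le V(d,\nu)-Q_aV(d,\nu)\le(1+d^-)\,[2\eta D(d,\nu)+\zeta],\tag{2.4}$$
$$D(d+s,(1-p_a)^s\nu)\ge2^{-s}D(d+1,\nu)-s\,[2\eta D(d,\nu)+\zeta].\tag{2.5}$$

PROOF. Write $x=p_a$, and first let $d\ge1$. By (2.3),
$$V-Q_aV\le\int(1-2x)\Delta\,d\nu\le2\eta D(d,\nu)+\zeta.$$
Iterating $V\ge Q_aV$ along failures gives
$$V(d,\nu)\ge\sum_{f=0}^{s-1}V(d+f-1,x(1-x)^f\nu)+V(d+s,(1-x)^s\nu).$$
Apply (2.3) to the terms of the sum, and use
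$$\sum_{f<s}(f-1)x(1-x)^f+s(1-x)^s=(1-2x)\sum_{f<s}(1-x)^f\le s(1-2x).$$
The result is
$$V(d+s,(1-x)^s\nu)\le\int(1-x)^s(w-s\Delta)\,d\nu+s\int(1-2x)\Delta\,d\nu.$$
Subtracting this from the bound (2.3) for $V(d+s-1,(1-x)^s\nu)$ yields
$$D(d+s,(1-x)^s\nu)\ge2^{-s}\int\Delta\,d\nu-s\,[2\eta D(d,\nu)+\zeta],\tag{2.6}$$
which implies (2.5).

Now let $d\le0$. Put $F=F(\nu)$, $F_+=F(x\nu)$ and $F_-=F((1-x)\nu)$. The functional $F(\cdot)$ is an infimum of integrals of functions with values in $[0,1]$. Hence $F\ge F_++F_-$ and
$$(\tfrac12-\eta)F-\tfrac\zeta2\le F_+\le\tfrac12F\le F_-\le(\tfrac12+\eta)F+\tfrac\zeta2.$$
Since $V-Q_aV=|d|(F-F_+-F_-)+F_--F_+$, (2.4) follows. Also $2^{-r}F\le F((1-x)^r\nu)\le F$. This gives (2.5) directly if $d+s\le1$. Otherwise apply (2.6) at distance $1$ to the measure $(1-x)^{1-d}\nu$, with $s+d-1$ in place of $s$. ∎

LEMMA 2.3. *Let $|\nu|=1$ and $d\ge1$. For any arm $l$, with $J=\int(1-\theta_*)\theta_l^d\,d\nu$,*
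$$D(d,\nu)\ge(J/12)^{2m+1}/d.$$

PROOF. Use the arms in cyclic order, beginning with $l$, and keep each until the goal is reached or the distance doubles. Let $\tilde w(p)$ be the probability of winning in this way. A round on arm $a$ from distance $e$ wins with probability $\theta_a^e/(1+\theta_a^e)$, so $\tilde w\ge\theta_l^d/2$.

Put $\xi=1-\theta_*$. A round on the best arm wins with probability at least $1/3$ while $e\xi\le1/2$. If $d\xi\le1$, at least $\lfloor m^{-1}\log_2(1/(d\xi))\rfloor$ such rounds are scheduled. Hence $1-\tilde w\le\frac32(d\xi)^{1/(2m)}$.

Take $x=(J/12)^{2m}/d$, and $w$ as in Lemma 2.1. Since $\int w\,d\nu\ge\int\tilde w\,d\nu$,
$$\int_{\xi\ge x}w\,d\nu\ge\int_{\xi\ge x}\tilde w\,d\nu-\int_{\xi<x}(1-\tilde w)\,d\nu\ge\frac{J-x}2-\frac J8\ge\frac J4.$$
Therefore $D(d,\nu)\ge\int\xi w\,d\nu\ge xJ/4$. ∎

A prime on $V$, $D$ or $F$ will mean that one specified arm is forbidden. Lemmas 2.1–2.3 apply to the primed quantities, with $p^*$ taken over the permitted arms.

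LEMMA 2.4. *Let $\nu$ be a product measure, let $j$ be the forbidden arm, and let $c<1/2$ and $d\ge0$. Then*
$$V(d,\nu)\le(1-\theta(c))\sum_{z\ge0}\theta(c)^z\,V'((d-z)^+,\nu)+\nu(p_j>c).$$

PROOF. By splitting and normalizing $\nu$ we may assume $p_j\le c$ and $|\nu|=1$. We use the familiar device of revealing part of the future. Condition on the tape of arm $j$, and let $M\ge0$ be its largest partial sum. To win, the gambler must gain at least $d-M$ from the other arms. By independence, this has conditional probability at most $V'((d-M)^+,\nu)$. Finally, $P(M\ge z)\le\theta(c)^z$. ∎

LEMMA 2.5. *Put $\omega_n=(n\log\log n)^{1/2}$. For every $\rho$ and every strategy, the event that play never stops and $N_-=o(N_++\omega_n)$ is $P_\rho$-null.*

PROOF. The outcomes of the fair pulls, in order of occurrence, are the steps of a simple symmetric random walk $W$. On the event in question, the gain after $n$ stages is at least $\kappa N_++W_{N_0}-o(\omega_n)$. If $N_+\ge n/3$ infinitely often, this is unbounded above by the strong law. Otherwise $N_0\ge n/2$ eventually, and it is unbounded above by the law of the iterated logarithm. In either case the goal is reached. ∎

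We shall also use a standard fact about posteriors (compare Berk 1966). Let $\pi$ be a nonzero finite measure on $[0,1/2)$, and let $b_\pi\le1/2$ be the largest point of its closed support. Observe $s$ successes and $f$ failures in $t$ trials with success probability $q$, where $q\in\operatorname{supp}\pi$ or $q\ge b_\pi>0$. Put $x=q\wedge b_\pi$. Then almost surely, for each $\eta>0$,
$$\int_{|p-x|\le\eta}\frac{p^s(1-p)^f}{x^s(1-x)^f}\,d\pi\ge e^{-o(t)},\qquad\int_{|p-x|>\eta}\frac{p^s(1-p)^f}{x^s(1-x)^f}\,d\pi=O(e^{-\kappa t}).\tag{2.7}$$
This follows from the strong law and the concavity of the log-likelihood. In particular, the posterior probability of a neighborhood of $x$ is always positive and tends to one exponentially fast.

**3. Optimal Schemes; General Theory.** Until Definition 3.1 the arms may be dependent. Let $R^{(n)}$ be the distribution of $\rho$ after $n$ stages.

LEMMA 3.1. *Let $I$ be an interval. Almost surely the following holds. If some $\rho_a$ lies in $I$, and from some stage on the gambler pulls an arm maximizing $R^{(n)}(\rho_a\in I)$, then every arm pulled infinitely often has its parameter in $I$.*

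PROOF. The martingale $R^{(n)}(\rho_a\in I)$ converges to the conditional probability $\pi_a$ of $\{\rho_a\in I\}$ given the whole history. Almost surely $\pi_a>0$ when $\rho_a\in I$. An arm pulled infinitely often has the largest limit, which is therefore positive. For such an arm, $\pi_a$ is the indicator of $\{\rho_a\in I\}$ by the strong law. ∎

We first deal briefly with the other configurations of goals. The argument for finite $g$ is that of Berry and Fristedt.

THEOREM 3.1. *If $g=-\infty$ and $G=\infty$, some scheme is optimal for all $R$. If $g>-\infty$, some scheme is optimal for all $R$ with $R(\rho^*=1)=0$.*

PROOF. In the first case the fortune almost surely does not tend to $\infty$ when $\rho^*\le1/2$. The rule of Lemma 3.1 with $I=(1/2,1]$ wins almost surely when $\rho^*>1/2$.

In the second case always pull an arm maximizing the expected next value of $U$. Then $U$ is a bounded martingale along the play. Since $\rho^*<1$, almost surely the gambler either wins or reaches $g$, where $U=0$. So he wins with probability $U(k;R)$. ∎

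We return to $g=-\infty$, $G<\infty$. When a prior $R$ is under discussion, $\nu$ denotes its restriction to $\Theta$.

THEOREM 3.2. *For every $R$,*
$$U(k;R)=R(\rho^*\ge1/2)+V(G-k,\nu).$$
*For each $\varepsilon>0$ some scheme is $\varepsilon$-optimal for all $R$. A strategy is optimal if and only if it is conserving and wins almost surely on $\{\rho^*\ge1/2\}$.*

PROOF. The right side is clearly an upper bound. Let $v_n=V(d_n,R^{(n)}|_\Theta)$ before the goal is reached, and $v_n=0$ afterwards. Pull a conserving arm if $v_n>\varepsilon$, and otherwise use the rule of Lemma 3.1 with $I=[1/2,1]$.

The sequence $v_n$ is a nonnegative supermartingale whose mean tends to zero, so $v_n\to0$ almost surely. By Lemmas 3.1 and 2.5, the scheme wins almost surely on $\{\rho^*\ge1/2\}$. It is conserving until the first stage with $v_n\le\varepsilon$, so on $\Theta$ it falls short of $V(d,\nu)$ by at most $\varepsilon$. This proves the first two assertions, and the third follows. ∎

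The idea of changing objectives once little remains to be lost appears in Berry and Fristedt (1980a) and in Brázdil et al. (2011). Theorem 3.2 leaves the question of whether a gambler who acts as if every arm were unfavorable is sure to win when he is mistaken.

DEFINITION 3.1. Let $R=R_1\times\dots\times R_m$. Arm $a$ is *hopeful* if $R_a([1/2,1])>0$, and *sure* if $R_a([1/2,1])=1$. If it is not sure, let $R_a^-$ be $R_a$ conditioned on $[0,1/2)$, and let $b_a\le1/2$ be the largest point of the closed support of $R_a^-$. If no arm is sure, put $b=\max_ab_a$.

The class $\mathbf C$ consists of the product distributions for which either some arm is sure, or every hopeful arm $i$ satisfies one of the following:

(A) $R_j^-([0,b_i))=1$ for all $j\ne i$;

(B) $R_i^-(\{b\})=1$.

DEFINITION 3.2. Arm $a$ is *exceptional* if $R_a(\{1/2\})>0$, $b_a=1/2$, and
$$\liminf_{x\downarrow0}\;x^2\log\int_{[1/2-x,\,1/2)}(1-2p)\,R_a(dp)=-\infty.$$
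For $m=2$ let $\mathbf C_0=\mathbf C$. For $m\ge3$ let $\mathbf C_0$ consist of the members of $\mathbf C$ having no exceptional arm.

For example, a mixture of finitely many atoms and beta distributions is never exceptional, even if one atom is at $1/2$. Both classes are closed under sampling, because sampling multiplies each $R_a$ by a continuous function that is positive on $(0,1)$.

THEOREM 3.3. *Let $g=-\infty$ and $G<\infty$, and let the arms be independent.*

(i) *There is an optimal scheme for $\mathbf C_0$.*

(ii) *If $R\notin\mathbf C$, then no class that is closed under sampling and contains $R$ has an optimal scheme.*

(iii) *Let $R\notin\mathbf C$, and let $i$ be a hopeful arm satisfying neither* (A) *nor* (B). *If $R_i([1/2,1))>0$, or if $R_j^-(\{b\})=1$ for some $j$, then there is no optimal strategy for $R$ from any fortune.*

REMARKS. For two arms the answer is complete: $\mathbf C$ is the largest class of product distributions that is closed under sampling and has an optimal scheme. For $m\ge3$ we have not decided whether (i) extends to the members of $\mathbf C$ with an exceptional arm.

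If $m=2$ and $\rho_2=\lambda<1/2$ is known, condition (A) for arm 1 reads $R_1((\lambda,1/2))>0$. Theorems 3.2 and 3.3 then give Theorem 3.2 of Berry and Fristedt (1980a).

Some extra hypothesis is needed in (iii). Let $\rho_1$ be $1/4$ or $1$, each with probability $1/2$. Let $\rho_2$ be $1/3$ with probability $.1$ and $0$ otherwise. Then $R\notin\mathbf C$. At $d=1$, (2.1) and (2.2) give $Q_2V\le.15|\nu|$ and $V\ge|\nu|/3$. So a conserving strategy begins with arm 1, wins at once if $\rho_1=1$, and is optimal.

Part (i) is proved in Section 5, and parts (ii) and (iii) in Section 6.

**4. Pulls of an Unfavorable Arm.** In this section $R$ is a product distribution with no sure arm and $b=1/2$. Fix $\rho$ such that each unfavorable arm has $\rho_a\in\operatorname{supp}R_a^-$ and each other arm has $b_a=1/2$. Fix an unfavorable arm $j$, and numbers $c\in(\rho_j,1/2)$ and $\gamma\in(\theta(c),1)$.

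We compare the gambler with one who is forbidden arm $j$ but receives a geometrically distributed gift. For product measures $\nu$ on $\Theta$ define
$$\hat V(d,\nu)=(1-\gamma)\sum_{z\ge0}\gamma^zV'(d-z,\nu),\qquad H=\hat V-V'=\sum_{z\ge0}\gamma^{z+1}D'(d-z,\nu),$$
$$T=\nu(p_j>c),\qquad\Phi=\hat V-V+2T.$$
Suppressing $\nu$, we have
$$H(d)=\gamma\,[D'(d)+H(d-1)],\qquad\hat V(d-1)-\hat V(d)=(\gamma^{-1}-1)H(d).\tag{4.1}$$
For $d\ge0$, Lemma 2.4 gives $V'\le V\le V'+\gamma^{-1}\theta(c)H+T$. Hence
$$(1-\theta(c)/\gamma)H+T\le\Phi\le H+2T\qquad(d\ge0).\tag{4.2}$$
For $d<0$ we have $0\le V'-V\le|d|F'$ and $H=\gamma F'/(1-\gamma)$. Consequently, for all $d$,
$$K^{-1}(H+T)\le\Phi\le K(1+d^-)(H+T),\qquad D\le\gamma^{-1}H+T,\tag{4.3}$$
where $K$ depends only on $c$ and $\gamma$. The last inequality follows from (4.1) and the bounds on $V$ when $d\ge1$, and from $F\le F'$ otherwise. Note that $\Phi>0$ if $\nu\ne0$.

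LEMMA 4.1. *Let $d\ge1$, and let $\nu\ne0$ be a product measure.*

(i) *If $a\ne j$ is conserving, then $Q_a\Phi\le\Phi$.*

(ii) *If $j$ is conserving, then $Q_j\Phi\le(1-\kappa_1)\Phi+4T$, where $\kappa_1=((1-c)\gamma-c)(\gamma^{-1}-1)\in(0,1)$.*

(iii) *For each $\delta>0$ there is an $\eta>0$, not depending on $(d,\nu)$, such that for $a\ne j$*
$$\nu(p_a<1/2-\eta)\le\eta\,\Phi(d,\nu)\quad\text{implies}\quad\Phi(d-1,p_a\nu)\le(1/2+\delta)\,\Phi(d,\nu).$$

PROOF. (i) We have $Q_a\hat V\le\hat V$ by (2.4), while $Q_aV=V$ and $Q_aT=T$.

(ii) Let $\bar p=\int p_j\,d\nu/|\nu|$, so that $\bar p\le c+T/|\nu|$. By independence,
$$Q_j\hat V(d)=\bar p\,\hat V(d-1)+(1-\bar p)\hat V(d+1).$$
By (4.1), $H(d+1)\ge\gamma H(d)$. Also $(\gamma^{-1}-1)H\le|\nu|$. Therefore
$$\hat V-Q_j\hat V\ge((1-\bar p)\gamma-\bar p)(\gamma^{-1}-1)H\ge\kappa_1H-2T.$$
Now use $H\ge\Phi-2T$.

(iii) We first obtain two inequalities valid for all integers $d$. Let $\zeta=\nu(p_a<1/2-\eta)$. Apply (2.4) to $V$ and to each term of $\hat V$. Since $D'(e)=F'$ for $e\le1$,
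$$\sum_z\gamma^z(d-z)^-D'(d-z)\le K(1+d^-)H(d).$$
With (4.3) this gives
$$|\Phi-Q_a\Phi|\le K(1+d^-)(\eta\Phi+\zeta).\tag{4.4}$$
Next apply (2.5) to each term of $H$. Using $H(d+1)\ge\gamma H(d)$, $T((1-p_a)^s\nu)\ge2^{-s}T(\nu)$ and (4.3), we get
$$\Phi(d+s,(1-p_a)^s\nu)\ge\frac{2^{-s}\Phi(d,\nu)}{K(1+d^-)}-Ks\,(\eta\Phi(d,\nu)+\zeta).\tag{4.5}$$

Suppose (iii) fails for some $\delta$. Take a sequence of counterexamples $(\eta,d,\nu)$ with $\eta\to0$, and consider the nonnegative arrays
$$\Phi\big(d-s+f,\;p_a^s(1-p_a)^f\nu\big)\big/\Phi(d,\nu),\qquad s,f\ge0.$$
By (4.4) and induction on $s+f$, each entry stays bounded. A subsequence therefore converges to an array $\psi\ge0$ with
$$\psi(0,0)=1,\qquad\psi(s,f)=\psi(s+1,f)+\psi(s,f+1),\qquad\psi(1,0)\ge1/2+\delta.$$
By Hausdorff's moment theorem (Feller 1971, Section VII.3), a nonnegative array with the first two properties has the form $\psi(s,f)=\int x^s(1-x)^f\pi(dx)$ for a probability measure $\pi$ on $[0,1]$. Thus $\psi(s,s)\le4^{-s}$ and $\psi(s,0)\ge\psi(1,0)^s$.

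On the other hand, (4.5) applied at $(d-s,p_a^s\nu)$ gives $\psi(s,s)\ge2^{-s}\psi(s,0)/(K(1+s))$. Hence $(1/2+\delta)^s\le K(1+s)2^{-s}$ for all $s$, which is impossible. ∎

Fix an arm $l\ne j$ with $b_l=1/2$. Let $\bar L_n$ be the value of $L_n$ at the point with coordinates $\rho_a\wedge\frac12$, and define
$$\Lambda_n=\frac1{\bar L_n}\int\theta_l^{d_n}\prod_a(1-\theta_a)\,d\nu_n,\qquad\ell_n=\log(n+2)+\max_{t\le n}\log^+(1/\Lambda_t).$$
Observe that $\Lambda_n$ is a product of one factor for each arm.

PROPOSITION 4.1. *For an arbitrary strategy, let $t_n$ be the last of the stages $1,\dots,n$ at which a nonconserving arm is pulled, or $0$ if there is none. For each $\delta>0$, $P_\rho$-almost surely on the event that play never stops,*
$$n_j\le t_n+\delta N_++O(\ell_n).$$

PROOF. The sequence $|\nu_n|/\bar L_n$ is a positive $P_\rho$-supermartingale. For a favorable arm this uses $2[\rho_ap_a+(1-\rho_a)(1-p_a)]\le1$. The sequence is therefore almost surely bounded.

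Put $X_n=\Phi(d_n,\nu_n)/\bar L_n$. By (4.2), $\kappa D'\le\Phi\le K|\nu|$ for $d\ge0$. Apply Lemma 2.3 to $D'(d_n,\bar\nu_n)$, for which $J\ge\Lambda_n\bar L_n/|\nu_n|$. This gives $X_n\ge\kappa\Lambda_n^{2m+1}/d_n$. So, uniformly for $t\le n$,
$$e^{-O(\ell_n)}\le X_t\le O(1).\tag{4.6}$$

Take $\eta$ from Lemma 4.1(iii). To each stage $t$ at which a conserving arm is pulled, assign a factor $\chi_t$ determined by the state before the pull.

- For arm $j$, let $\chi_t=1-\kappa_1/2$ if $T\le\kappa_1\Phi/8$. Otherwise let $\chi_t=5$ and call the stage *irregular*.
- For a favorable arm, let $\chi_t=1+2\delta$ if the hypothesis of Lemma 4.1(iii) holds. Otherwise let $\chi_t=2$ and call the stage *irregular*.
- For any other arm, let $\chi_t=1$.

If the arm $a$ pulled is not favorable, the conditional mean of $X_t/X_{t-1}$ is at most $Q_a\Phi/\Phi$. If it is favorable, the conditional mean is
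$$2\,[\rho_a\Phi(d-1,p_a\nu)+(1-\rho_a)\Phi(d+1,(1-p_a)\nu)]\big/\Phi(d,\nu),$$
where $(d,\nu)$ is the current state. By Lemma 4.1, the mean is at most $\chi_t$ in every case.

It follows that the product $Z_n$ of $X_t/(\chi_tX_{t-1})$ over the conserving stages $t\le n$ is a positive supermartingale. By the maximal inequality and the Borel–Cantelli lemma, $\sup_{n\ge t}Z_n/Z_t\le t^2$ for all large $t$. Hence $\log(Z_n/Z_{t_n})\le O(\ell_n)$, and (4.6) gives
$$-\sum_{t_n<t\le n}\log\chi_t\le O(\ell_n).\tag{4.7}$$

If stage $t+1\le n$ is irregular and uses arm $a$, then (2.7) shows that $X_t=O(e^{-\kappa n_a(t)})$, where $n_a(t)$ counts the earlier pulls of $a$. By (4.6), $n_a(t)=O(\ell_n)$. So only $O(\ell_n)$ of the first $n$ stages are irregular, and (4.7) yields
$$(\kappa_1/2)(n_j-t_n)\le2\delta N_++O(\ell_n).$$
Since $\kappa_1$ does not depend on $\delta$, the proposition follows. ∎

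**5. Optimal Schemes for the Class $\mathbf C_0$.** When $b<1/2$ a single-stage estimate replaces Proposition 4.1. Write $\beta=\theta(b)$, and note that $x/\beta+(1-x)\beta<1$ for $x<b$.

LEMMA 5.1. *Let $\nu$ be a probability measure on $[0,b]^m$, where $0<b<1/2$, and let $v=V(d,\nu)^{1/d}>0$. Let $x\in[0,b]$, $\eta>0$ and $Y=\{|p_a-x|>\eta\}$. If arm $a$ is conserving at $(d,\nu)$, then*
$$1\le\frac{x+\eta}v+(1-x+\eta)\beta+2v^{-d}\,V(d-1,1_Y\nu).\tag{5.1}$$

PROOF. Splitting $\nu$ according to $Y$ gives
$$Q_aV(d,\nu)\le(x+\eta)V(d-1,\nu)+(1-x+\eta)V(d+1,\nu)+2V(d-1,1_Y\nu).$$
By Lemma 2.1, $V(d-1,\nu)\le v^{d-1}$ and $V(d+1,\nu)\le\beta v^d$. ∎

From now on $v_n$ denotes $V(d_n,\bar\nu_n)^{1/d_n}$.

PROOF OF THEOREM 3.3(i). The scheme is as follows. Pull a sure arm if there is one. Failing that, if some hopeful arm satisfies (B), pull an arm maximizing $R_a([1/2,1])$. Otherwise pull a conserving arm.

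If a hopeful arm satisfies (B), then no other arm satisfies (A). So all hopeful arms satisfy (B), and by (2.2) they are all conserving. The scheme is therefore conserving, and by Theorem 3.2 it remains to show that it wins almost surely on $\{\rho^*\ge1/2\}$. If an arm ever becomes sure, or if the hopeful arms satisfy (B) initially, this follows from Lemmas 3.1 and 2.5.

So assume that there is a hopeful arm and that all hopeful arms satisfy (A). Then $b_i=b>0$ for each of them. We show that *every* conserving strategy wins almost surely on $\{\rho^*\ge1/2\}$. Fix $\rho$ in this set, discarding an $R$-null set, and work on the event that play never stops. By Lemma 2.5 it suffices to prove
$$N_-=o(N_++\omega_n).\tag{5.2}$$
In the first two cases below we show, for each unfavorable arm $j$ and each $\delta>0$, that
$$n_j\le\delta d_n+O(1)\quad\text{whenever }j\text{ is pulled at stage }n+1.\tag{5.3}$$
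This implies (5.2), because $\max_{t\le n}d_t\le N_-+O(\omega_n)$.

*Case 1: $b<1/2$.* For any arm $l$ with $\rho_l\ge1/2$, (2.2) gives
$$\theta(b-\eta)\,\bar\nu_n(p_l\ge b-\eta)^{1/d_n}\le v_n\le\beta.$$
Either some such $l$ is pulled infinitely often, or $d_n\to\infty$. In both cases (2.7) gives $v_n\to\beta$.

By (A), each unfavorable arm has $\rho_j<b$. Apply (5.1) with $a=j$, $x=\rho_j$ and $\eta$ small. By (2.2) and (2.7), at all late pulls of $j$,
$$\kappa\le Ke^{-\kappa n_j}(\beta/v_n)^{d_n}.$$
This gives (5.3).

*Case 2: $b=1/2$ and $m=2$.* We compare with a gambler who knows $\rho$, as in Lemma 3.1 of Berry and Fristedt (1980a). We may assume that $\rho_1\ge1/2>\rho_2$ and $n_2\to\infty$. Take $\rho_2<c<c'<1/2$, and write $d=d_n$. At a pull of arm 2, (2.2) gives
$$\int\big[\theta_1^d-p_2\theta_*^{d-1}-(1-p_2)\theta_*^{d+1}\big]\,d\bar\nu_n\le0.$$
By (2.1), the integrand equals $\theta_1^d(1-\theta_1)(1-p_2/p_1)$ where $p_1>p_2$, and vanishes where $p_1=p_2$. Where $p_1<p_2$ it equals $\theta_1^d-\theta_2^d\ge-d\theta_2^{d-1}(1-\theta_1)$.

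Let $\pi_n$ be the posterior of $p_1$ for the prior $(1-\theta)R_1^-$. Dividing by $\int(1-\theta_1)\,d\bar\nu_n$, we obtain
$$(1-c/c')\,\theta(c')^d\,\pi_n(p_1\ge c')\,\bar\nu_n(p_2\le c)\le d\,\bar\nu_n(p_2>c)+d\,\theta(c)^{d-1}\pi_n(p_1<c).$$
Either $n_1\to\infty$ or $d_n\to\infty$, so the last term is $o(\theta(c')^d)$. By (2.7), at all late pulls of arm 2 we have $\theta(c')^d\le Kd\,e^{-\kappa n_2}$, where $\kappa$ does not depend on $c'$. Taking $c'$ close to $1/2$ gives (5.3).

*Case 3: $b=1/2$ and no arm is exceptional.* Let $l$ be a fair arm if there is one, and a favorable arm otherwise. We claim that, for each $\delta'>0$,
$$\ell_n\le\delta'(N_-+N_+)+O(\sqrt n).\tag{5.4}$$
Consider the factors of $\Lambda_n$. An arm $a\ne l$ that is not fair contributes at least $e^{-\delta'n_a-O(1)}$, by (2.7) with $\pi=(1-\theta)R_a^-$. If $l$ is favorable, then $n=N_-+N_+$, and restricting $p_l$ to a small neighborhood of $1/2$ shows that its factor is at least $e^{-o(n)}$.

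For a fair arm $a$ we may assume $R_a(\{1/2\})>0$. Restrict its integral to $[1/2-x,1/2)$ with $x=n^{-1/4}$. There
$$(2p)^{s_a}(2-2p)^{f_a}\theta(p)^{d_n}\ge(1-4x^2)^{n/2}\,\theta(\tfrac12-x)^{|S_a|+d_n}.$$
Since the arm is not exceptional, its factor is at least $\exp\{-K\sqrt n-Kx(|S_a|+d_n)\}$ for large $n$. Now $|S_a|=O(n^{3/4})$ and $d_n\le N_-+N_++O(n^{3/4})$. This proves (5.4).

Proposition 4.1, summed over the unfavorable arms, gives $N_-\le m\delta N_++K\ell_n$, where $K$ depends on $\delta$ but not on $\delta'$. Choosing first $\delta$ and then $\delta'$ small gives (5.2). ∎

**6. Distributions Outside the Class $\mathbf C$.** For $b=1/2$ we need one more lemma. It says that an arm known to be poor is not conserving when essentially all of the chance of winning comes from a single nearly fair arm, even if the gambler does not know which arm that is.

LEMMA 6.1. *For each $c<1/2$ there is an $\eta\in(0,1/2-c)$ with the following property. Let $\nu$ be a product probability measure on $\Theta$ with $\nu(p_i\le c)=1$, and let $d\ge1/\eta$. Put*
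$$\Theta_l=\{p_l>1/2-\eta,\ p_a\le c\text{ for }a\ne l\},\qquad\Theta_0=\bigcup_l\Theta_l,\qquad\mu=1_{\Theta_0}\theta_*^d(1-\theta_*)\,\nu.$$
*If $\mu\ne0$ and $\int_{\Theta\setminus\Theta_0}\theta_*^d\,d\nu\le\eta|\mu|$, then arm $i$ is not conserving at $(d,\nu)$.*

PROOF. Let $a_t$ be the arm pulled at stage $t$. By (2.1), a strategy $\tau$ wins with $P_p$-probability $\theta_*^d-\theta_*^d(1-\theta_*)r_\tau(p)$, where
$$r_\tau(p)=E_p\sum_t\theta_*^{d_{t-1}-d}\,(1-p_{a_t}/p^*)$$
and the sum is over all stages played. Let $\bar\mu=\mu/|\mu|$. If $\tau$ attains $V(d,\nu)$, then for every $\tau'$,
$$\int r_\tau\,d\bar\mu\le\int r_{\tau'}\,d\bar\mu+\eta.\tag{6.1}$$

Put $\alpha=1/2-c$. For $p\in\Theta_l$, call every arm other than $l$ *wrong*. For small $\eta$, a wrong arm has $1-p_a/p^*\ge\alpha$.

For $y\ge1$, let $\sigma(a,y)$ be the strategy that visits the arms cyclically, beginning with $a$. It ends a visit after $t$ pulls if the gain during that visit is at most $-y-\alpha t$. We claim that, for small $\eta$, all $p\in\Theta_0$ and any initial distance,
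$$r_{\sigma(a,y)}(p)\le K_0y,\qquad r_{\sigma(a,y)}(p)\le K_0y\,e^{-2\alpha y}\ \text{ if }p\in\Theta_a,\tag{6.2}$$
where $K_0$ depends only on $c$ and $m$.

To see this, replace each $p_a$ by
$$\tilde p_a=\frac{p_a/\theta_*}{p_a/\theta_*+(1-p_a)\theta_*}.$$
The denominators are at most one, so $r_\sigma(p)$ is at most the expected number of wrong pulls under $P_{\tilde p}$. For small $\eta$, a wrong arm has drift at most $-3\alpha/2$ under $P_{\tilde p}$. By Wald's identity, a visit to it has mean length at most $2(y+1)/\alpha$.

The best arm has $\tilde p_l=1-p^*>1/2$. During a visit to it, $\exp\{-2\alpha(\text{gain}+\alpha t)\}$ is a supermartingale, since $\cosh2\alpha\le e^{2\alpha^2}$. So the visit is abandoned with probability at most $e^{-2\alpha y}$. Summing over cycles proves (6.2).

Now suppose that $\tau$ attains $V(d,\nu)$ and begins with arm $i$. For an integer $M<d$, put
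$$W=\int E_p\sum_{t\le M}(1-p_{a_t}/p^*)\,d\bar\mu,\qquad\vartheta=\theta(\tfrac12-\eta)^M.$$
By (6.1) and (6.2), $\vartheta W\le\int r_\tau\,d\bar\mu\le K_0+\eta$. So $W\le K_0+1$ if $\eta$ is small enough, given $M$. Let $\hat a$ be an arm pulled most often in the first $M$ stages. If $\hat a$ is wrong, at least $M/2$ of these pulls are wrong. Under $\bar\mu$ this has probability at most $2(K_0+1)/(\alpha M)$.

Define $\tau'$ as follows. Generate privately an independent copy of the tape of arm $i$, with the law it has under $\nu$. Run $\tau$ for $M$ stages, making its pulls of the other arms but answering its calls for arm $i$ from the copy, without betting. Then use $\sigma(\hat a,y)$.

The density of $\mu$ with respect to $\nu$ does not involve $p_i$. Hence, under $\bar\mu$, the simulated history has the same joint law with $(p_a)_{a\ne i}$ as the history of $\tau$. At least one wrong pull has been omitted, so (6.1) and (6.2) give
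$$\vartheta W\le\vartheta^{-1}\Big[W-\alpha+K_0y\Big(e^{-2\alpha y}+\frac{2(K_0+1)}{\alpha M}\Big)\Big]+\eta.$$
Choose $y$, and then $M$, so that the last term in the brackets is at most $\alpha/2$. Since $W\le K_0+1$, the inequality is false for all small $\eta$. ∎

PROOF OF THEOREM 3.3(iii). Suppose first that $R_j^-(\{b\})=1$ for some $j$. Then $V(d_n,\bar\nu_n)=\beta^{d_n}$. As long as arm $i$ is unused,
$$Q_iV(d_n,\bar\nu_n)\le\beta^{d_n}\int\big[p/\beta+(1-p)\beta\big]\,R_i^-(dp),\tag{6.3}$$
and the integral is less than one because (B) fails. So a conserving strategy never pulls $i$. It then fails to win with positive probability when $\rho_i\ge1/2$ and all other arms are unfavorable. By Theorem 3.2 it is not optimal.

In general, since (A) and (B) both fail, one of the following three cases occurs. In each we specify an arm $j\ne i$ and a restriction on $\rho$.

(I) $b_i<b=b_j<1/2$. Choose $x_0\in(b_i,b)$ with $b_i/\theta(x_0)+(1-b_i)\beta<1$, and require $\rho_j>x_0$.

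(II) $b_i=b<1/2$, $R_i^-(\{b\})<1$ and $R_j^-(\{b\})>0$. Require $\rho_j=b>\rho_i$.

(III) $b_i<b=b_j=1/2$. Require $\rho_j>b'$, where $b'=\max\{b_a:b_a<1/2\}$.

Let $\Omega_0$ be the event that $\rho\in\Theta$, the restriction holds, and play never stops. Under any strategy $\Omega_0$ has positive probability, and on it $d_n\ge\kappa n$ eventually. We claim that, under a conserving strategy, arm $i$ is almost surely pulled only finitely often on $\Omega_0$.

*Case (I).* By (2.2) and (2.7), $v_n\ge\theta(x_0)$ eventually. Let $Y=\{|p_i-x|>\eta\}$, and apply Lemma 2.4 to $1_Y\bar\nu_n$ with arm $i$ forbidden and $c=b_i$. Independence and log-convexity give $V'(e^+,1_Y\bar\nu_n)\le\bar\nu_n(Y)v_n^e$ for $e\le d_n$. Thus
$$v_n^{-d_n}V(d_n-1,1_Y\bar\nu_n)\le\frac{\bar\nu_n(Y)}{\theta(x_0)-\theta(b_i)}.\tag{6.4}$$
If $n_i\to\infty$, take $x=\rho_i$. Then $\bar\nu_n(Y)\to0$, and for small $\eta$ this contradicts (5.1).

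*Case (II).* The probability $\bar\nu_n(p_j=b)$ is always positive, and by martingale convergence it tends to one if $n_j\to\infty$. Hence $v_n^{d_n}\ge\kappa\beta^{d_n}$ and $v_n\to\beta$. By (2.2), the last term of (5.1) is at most $K\bar\nu_n(Y)$. Again $n_i\to\infty$ contradicts (5.1) with $x=\rho_i$.

*Case (III).* Let $l$ be any arm with $b_l=1/2$. Its factor in $\Lambda_n$ is at least $3^{-n_l}e^{-o(n)}$, and by (2.7) the other factors are at least $e^{-o(n)}$. Proposition 4.1, applied to every arm other than $l$, gives
$$n\le mt_n+Kn_l+o(n).\tag{6.5}$$
Here $t_n=0$, so $n_l\ge\kappa n$ eventually. Fix $c\in(\rho^*,1/2)$. Then $c>b'$, and (2.7) gives, for large $n$,
$$\bar\nu_n(p_a>c)\le e^{-\kappa n}\quad\text{for every arm }a.\tag{6.6}$$

We verify the hypothesis of Lemma 6.1, with its $\eta$. Put $I_a=\int\theta_a^{d_n}d\bar\nu_n$ and $I=\max_aI_a$. Since $\rho_j>b'$, (2.7) shows that, for large $n$, $I_a\le e^{-\kappa n}I_j$ whenever $b_a<1/2$.

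If $b_l=1/2$, the law of $p_l$ under $\theta_l^{d_n}\bar\nu_n$ has density proportional to $\phi(p)=p^{s_l+d_n}(1-p)^{f_l-d_n}$ with respect to $R_l^-$. Every $S_a$ is bounded above, so $S_l\ge-d_n-O(1)$. Hence, on $(0,1/2]$ and for large $n$,
$$(\log\phi)'(p)=\frac{s_l+d_n-pn_l}{p(1-p)}\ge4d_n+2S_l\ge\kappa n.$$
Also $(\log\phi)'=O(n)$ on $[1/4,1/2]$. It follows that
$$\int_{p_l\le1/2-\eta}\theta_l^{d_n}\,d\bar\nu_n\le e^{-\kappa n}I_l,\qquad\int_{p_l>1/2-\eta}(1-\theta_l)\theta_l^{d_n}\,d\bar\nu_n\ge e^{-o(n)}I_l.$$
With (6.6) and independence, these give
$$\int_{\Theta\setminus\Theta_0}\theta_*^{d_n}\,d\bar\nu_n\le\sum_a\int_{\Theta\setminus\Theta_a}\theta_a^{d_n}\,d\bar\nu_n\le e^{-\kappa n}I,\qquad|\mu|\ge e^{-o(n)}I.$$
By Lemma 6.1, arm $i$ is not conserving for large $n$. The claim is proved.

There is therefore a finite sequence $u$ such that, with positive probability, play never stops and the complete record of arm $i$ is $u$. This event is the intersection of the event that tape $i$ begins with $u$ and an event determined by the other tapes. If $R_i([1/2,1))>0$, then tape $i$ begins with $u$ and $\rho_i\ge1/2$ with positive probability. By independence, the strategy fails to win with positive probability on $\{\rho^*\ge1/2\}$. By Theorem 3.2, no strategy is optimal. ∎

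PROOF OF THEOREM 3.3(ii). The last step above does not apply when $1$ is the only possible value of $\rho_i$ in $[1/2,1]$, since $u$ may contain a failure. We therefore construct a history in which arm $i$ never fails.

Suppose that $\Psi$ is optimal for a class that is closed under sampling and contains $R$. By Theorem 3.2, $\Psi$ selects conserving arms. In case (I) we first replace $R$ by its posterior after many successes on arm $i$, unless $b_i=0$. This concentrates $R_i^-$ near $b_i$. By (6.4), and (5.1) with $x=b_i$, we can thus arrange that an unused arm $i$ is not conserving once $v_n\ge\theta(x_0)$.

Now follow $\Psi$, with one change. If it calls for arm $i$ after $n$ stages, *interrupt* it, pull each of the other arms $n+1$ times, and then consult $\Psi$ again. Arm $i$ is never pulled. Almost surely on $\Omega_0$ there are only finitely many interruptions, for the following reasons.

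- In case (I), $v_n\ge\theta(x_0)$ eventually.
- In case (II), infinitely many interruptions would give $\bar\nu_n(p_j=b)\to1$, and so $V(d_n,\bar\nu_n)/\beta^{d_n}\to1$. By (6.3), arm $i$ would eventually not be conserving.
- In case (III), $t_n\le mn_l$ for every $l\ne i$ whenever $\Psi$ is consulted. So (6.5) again gives $n_l\ge\kappa n$ at those stages when $b_l=1/2$. The argument following (6.5) shows that arm $i$ is eventually not conserving there.

Hence there is a finite history of positive probability, containing no pull of $i$, after which $\Psi$ has positive probability of never winning and never pulling $i$. This event is independent of $\rho_i$, and arm $i$ is still hopeful. By Theorem 3.2, $\Psi$ is not optimal from the fortune and posterior reached by that history. This is a contradiction. ∎
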